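# Limits on Node Turnover in Size-Unbiased Count-Splitting Priors for Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To infer communities in a temporal network, one needs a prior that describes how community assignments change between layers. Faust, Amini, and Porter introduced a layerwise-exchangeable count-splitting (LECS) prior to reduce bias against small and large communities. On average, it moves only $O(\log n)$ of the $n$ nodes per layer. We determine how far one can raise this number. We consider all priors in which each of $k$ communities (with $k$ fixed) splits independently, according to a law that depends only on its label and size. Suppose that the vector of community sizes stays asymptotically uniform. We prove that if each label stays with the largest fragment of its community, then only $o(n)$ nodes move. If a departing fragment can be $\lambda\ge1$ times as large as the fragment that keeps the label, then the largest possible fraction of movers is exactly $(\lambda-1)/(\lambda+1)$ for $k=2$. It has order $\lambda-1$ as $\lambda\downarrow1$ for every $k$. Now suppose that the stationary distribution is asymptotically uniform pointwise away from the boundary, and that the remainers outnumber every departing fragment by a margin in almost all moves. We prove that only $n^{o(1)}$ nodes can then move and that every such rate is attainable. Our matching constructions have exactly uniform community sizes in every layer.

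**Key words.** community structure, temporal networks, prior distributions, mass-transport models

## 1. Introduction

Communities in social and other networks gain and lose members with time. In a Bayesian analysis of a temporal network, one encodes such changes in a prior on sequences of community assignments. It is natural to ask for three properties. The prior should not favor particular community sizes. It should allow an appreciable fraction of the nodes to change communities in a time step. Finally, a community's label should follow the largest part of its membership, in the spirit of methods that track communities by their overlaps [4]. The last property matters because a stochastic block model with layer-specific parameters has a marginal likelihood that is invariant under relabelings of individual layers [1, Section 5.1.4]. The prior alone decides which communities in different layers are the same.

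Faust, Amini, and Porter [1] studied the first property. They observed numerically that community sizes localize over time in the Markov-process priors of Yang et al. [2] and Bazzi et al. [3], and they proposed the LECS prior as a remedy. For two communities and a fixed retention probability, they proved that its stationary size distribution is asymptotically flat. However, the priors of [2, 3] move $\Theta(n)$ nodes per layer, whereas the LECS prior moves $O(1)$ nodes with fixed retention and $\Theta(\log n)$ nodes with random retention (see Section 3.4).

Can a better splitting law give all three properties? We prove that it cannot. In any prior in which communities split independently according to their own labels and sizes, flatness and label persistence force the fraction of movers to vanish. We also quantify how much persistence one must give up to obtain a given number of movers, and we construct priors that show the sharpness of our bounds.

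The community sizes in these priors form a mass-transport model with parallel updates. Evans, Majumdar, and Zia characterized the factorized steady states of such models on a directed ring [5]. For general graphs, they showed that splitting laws of a certain product form suffice, and they expected that other solutions exist [6]. Chamayou and Letac [7] proved that stochastic matrices with independent Dirichlet rows and balanced parameters preserve a Dirichlet distribution. McKinlay [8] gave a general criterion for this property in terms of gamma vectors. These results already supply exactly flat priors. Page, Quintana, and Dahl [9] preserve the distribution of a random partition with an update that couples different clusters. Our contribution is a set of restrictions that hold for every splitting law, with no assumption of product form, scale invariance, or exact flatness. We are not aware of earlier bounds of this type.

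The remaining sections are organized as follows. We fix notation in Section 2 and define count-splitting priors in Section 3. We prove the limits on turnover in Section 4 and construct priors that attain them in Section 5. In Section 6, we discuss the scope of our results. Two proofs appear in the appendices.

## 2. Notation

We fix the number $k\ge2$ of communities and write $[k]=\{1,\dots,k\}$. For $x\in\mathbb R_+^k=[0,\infty)^k$ and $A\subseteq[k]$, let $|x|=\sum_r x_r$ and $x_A=\sum_{r\in A}x_r$. Let $\mathcal C_n^k=\{z\in\mathbb Z_{\ge0}^k:|z|=n\}$ be the set of weak compositions of $n$, and let $U_n$ be the uniform distribution on it. If $z\sim U_n$, then

$$
n\,\mathbb P(z_r=m)=\frac{n\binom{n-m+k-2}{k-2}}{\binom{n+k-1}{k-1}}=(k-1)\Big(1-\frac mn\Big)^{k-2}+O(1/n) \tag{2.1}
$$

uniformly in $0\le m\le n$. This quantity is at most $k-1$.

We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$ and $*$ for convolution. A sequence of measures converges *vaguely* if the integrals of all compactly supported continuous functions converge.

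## 3. Count-Splitting Priors

### 3.1. Splitting Rules

A *rule* specifies, for each $r\in[k]$ and $m\ge0$, the law of a random vector

$$
\mathbf c_r(m)=(c_{r1}(m),\dots,c_{rk}(m))\in\mathcal C_m^k .
$$

When community $r$ has $m$ nodes, $c_{rs}(m)$ of them belong to community $s$ in the next layer. The associated *count-splitting prior* draws the first-layer sizes from $U_n$ and lets the communities split independently at each step. Given the counts, it assigns nodes uniformly at random. The size vector is a Markov chain on $\mathcal C_n^k$ with the update

$$
z\longmapsto z'=\sum_{r=1}^k\mathbf c_r(z_r).
$$

We denote its transition kernel by $P$. Except in Theorem 4.1(b) and the example that shows its sharpness, a rule does not depend on $n$.

This class contains the LECS prior with any hyperprior on its retention probabilities. It also contains the Markov-process priors whose transition matrices have independent rows and are redrawn in each layer.

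### 3.2. Flatness

Given stationary distributions $\pi_n$ of the size chains, define the *stationary bias*

$$
\eta=\sup_{0<\varepsilon<1/k}\ \limsup_{n\to\infty}\ \max_{z\in\mathcal C_n^k,\ \min_r z_r\ge\varepsilon n}\left|\frac{\pi_n(z)}{U_n(z)}-1\right| .
$$

We say that a rule is

- *exactly flat* if $U_nP=U_n$ for all $n$;
- *flat* if $\eta=0$ for some choice of the $\pi_n$;
- *weakly flat* if, for $z\sim U_n$, the vector $z'/n$ converges in distribution to the uniform distribution on the probability simplex.

Each property implies the next. For the second implication, flatness gives $\|\pi_n-U_n\|_1\to0$, and stationarity gives

$$
\|U_nP-U_n\|_1\le2\|\pi_n-U_n\|_1 . \tag{3.1}
$$

These notions concern the whole size vector. For $k=2$, this vector is equivalent to the size of community 1, which is the statistic in [1].

### 3.3. Turnover and Label Persistence

Let

$$
S_r(m)=c_{rr}(m),\qquad V_r(m)=m-S_r(m),\qquad W_r(m)=\max_{s\ne r}c_{rs}(m)
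$$

be the number of remainers, the number of movers, and the size of the largest departing fragment. For $z\sim U_n$, define

$$
D_n=\mathbb E\sum_rV_r(z_r),\qquad \tau=\limsup_{n\to\infty}\frac{D_n}{n},\qquad \alpha=\limsup_{n\to\infty}\frac{\log(1+D_n)}{\log n}.
$$

Thus $D_n$ is the expected number of movers between the first two layers. We call $\tau$ the *turnover* and $\alpha$ the *turnover exponent*.

For $\lambda\ge1$, a rule is *$\lambda$-persistent* if, for $z\sim U_n$, all $r$, and all $\varepsilon>0$,

$$
\mathbb P\big(W_r(z_r)>\lambda S_r(z_r)+\varepsilon n\big)\to0 .
$$

A rule is 1-persistent if, with high probability and up to $o(n)$ nodes, each label stays with the largest fragment.

Every rule with $\tau=0$ is 1-persistent, so we need a finer measure for such rules. For $0<\lambda<1$, we call the event $\{W_r(m)>\lambda S_r(m)\}$ a *$\lambda$-exodus*. Set

$$
\mu(m)=\sum_r\mathbb E V_r(m),\qquad \mu_\lambda(m)=\sum_r\mathbb E\big[V_r(m);\,W_r(m)>\lambda S_r(m)\big],
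$$

$$
\sigma_\lambda=\limsup_{n\to\infty}\frac{\sum_{m\le n}\mu_\lambda(m)}{\sum_{m\le n}\mu(m)},\qquad \sigma=\lim_{\lambda\uparrow1}\sigma_\lambda ,
$$

with $0/0=0$. The *exodus share* $\sigma$ is the share of movers that leave when some departing fragment nearly matches or exceeds the remainers.

Let $M(n)=\sum_{m\le n}\mu(m)\le kn^2$. By (2.1), there is a constant $C=C(k)$ such that

$$
D_n\le(k-1)M(n)/n\qquad\text{and}\qquad M(n)\le CnD_{2n}. \tag{3.2}
$$

### 3.4. The LECS Prior

In the LECS rule, $\mathbb P(V_r(m)=v\mid p)\propto p^v$ for $0\le v\le m$, and the movers are divided according to a uniform weak composition. For fixed $p\in(0,1)$, the variable $V_r(m)$ has a geometric tail, so $D_n=O(1)$ and $\sigma=0$. For $k=2$, this rule is flat by [1, Theorem 4.1].

For $p\sim\mathrm{Unif}(0,1)$, the series in [1, Appendix A.3] gives

$$
\mathbb P(V_r(m)=v)=\frac1{(v+1)(v+2)}+O(m^{-2}).
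$$

Therefore, $\mathbb EV_r(m)=\log m+O(1)$ and $\mathbb E[V_r(m);V_r(m)>\delta m]=O(1)$ for each $\delta>0$. A $\lambda$-exodus requires $V_r(m)>\lambda m/(1+\lambda)$. Hence $D_n=\Theta(\log n)$, and again $\sigma=0$.

## 4. Limits on Node Turnover

We prove two bounds. In Section 4.1, we bound $\tau$ by examining configurations in which some communities are almost empty. In Section 4.2, we bound $\alpha$ by examining configurations in which all communities have almost the same size.

### 4.1. Linear Turnover

**Theorem 4.1.**

(a) *Let $k\ge2$ and $\lambda\ge1$. Every weakly flat, $\lambda$-persistent rule satisfies*

$$
\tau\le\big(1-\lambda^{-(k-1)}\big)\,\frac{(k-1)\lambda}{1+(k-1)\lambda}. \tag{4.1}
$$

*In particular, $D_n=o(n)$ if $\lambda=1$, and $\tau\le(\lambda-1)/(\lambda+1)$ if $k=2$.*

(b) *Let $k\ge3$ and $\kappa>1$, and choose a separate rule for each $N$. Suppose that the limits that define weak flatness and 1-persistence hold as $N\to\infty$ whenever one uses the $N$th rule with $n=n(N)\in[N,\kappa N]$ nodes. Then $D_n=o(n)$ along all such sequences.*

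Part (b) shows that, for $k\ge3$, tuning the rule to the approximate network size does not help.

We prove both parts through a continuum limit. Let $J=[0,\infty)$ in case (a) and $J=(1,\kappa)$ in case (b), and let $\Omega=\{y\in\mathbb R_+^k:|y|\in J\}$. In case (b), the $N$th rule is never used for $m>\kappa N$, so we may assume that no nodes move at those sizes. Define measures on $\mathbb R_+^k$ by

$$
\nu_r^N=\frac1N\sum_{m\ge0}\mathrm{Law}\big(\mathbf c_r(m)/N\big).
$$

We prove the following compactness statement in Appendix A.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, with $\lambda=1$ in case (b), every subsequence has a further subsequence along which each $\nu_r^N$ converges vaguely to a measure $\nu_r$. These limits have the following properties:*

1. *The image of $\nu_r$ under $c\mapsto|c|$ is Lebesgue measure on $[0,\infty)$.*
2. *The measure $\nu_r$ is concentrated on $\{c:c_s\le\lambda c_r\text{ for all }s\}$.*
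3. *The convolution $\nu_1*\cdots*\nu_k$ equals Lebesgue measure on $\Omega$.*

We first show that property 3 passes to the faces of the orthant. For $B\subseteq[k]$, let

$$
\mathcal F_B=\{y\in\mathbb R_+^k:y_b=0\text{ for all }b\in B\}.
$$

Let $\Lambda_B$ be Lebesgue measure on $\mathcal F_B$, let $\nu_r^B$ be the restriction of $\nu_r$ to $\mathcal F_B$, and let $\Gamma_B$ be the convolution of the measures $\nu_r^B$ with $r\notin B$. Both $\Lambda_{[k]}$ and $\Gamma_{[k]}$ are the unit mass at $0$. We call $B$ *admissible* if $B\ne[k]$ or $0\in J$.

**Lemma 4.3.** *For each admissible $B$, there is a unique constant $h(B)>0$ such that $\Gamma_B=h(B)\Lambda_B$ on $\Omega$. If $A$ is nonempty and disjoint from $B$, and $A\cup B$ is admissible, then*

$$
\lim_{t\to\infty}\ \prod_{r\in A}\left(t\int e^{-tc_A}\,\nu_r^B(dc)\right)=\frac{h(B)}{h(A\cup B)}. \tag{4.2}
$$

*Proof.* Uniqueness holds because $\Lambda_B(\Omega)>0$. Property 3 gives $h(\varnothing)=1$. Suppose that $\Gamma_B=h(B)\Lambda_B$ on $\Omega$, and let $A$ be as in the statement. Take a continuous function $G$ with compact support in $\Omega$, and integrate $t^{\#A}e^{-ty_A}G(y)$ against both sides. As $t\to\infty$, the right-hand side tends to $h(B)\int G\,d\Lambda_{A\cup B}$.

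Let $\xi_t$ be the convolution of the measures $te^{-tc_A}\nu_r^B(dc)$ with $r\in A$. Its total mass $\|\xi_t\|$ is the product in (4.2). Let $\Gamma$ be the convolution of the $\nu_r^B$ with $r\notin A\cup B$. The left-hand side equals

$$
\iint G(c+y)\,e^{-ty_A}\,\xi_t(dc)\,\Gamma(dy). \tag{4.3}
$$

For $r\in A$, property 2 gives $c_A\ge|c|/(k\lambda)$ almost everywhere with respect to $\nu_r$. By property 1, each factor of $\xi_t$ therefore assigns mass at most $k\lambda e^{-t\varepsilon/(k\lambda)}$ to $\{|c|\ge\varepsilon\}$, for every $\varepsilon\ge0$. Thus $\xi_t$ has bounded mass and concentrates at $0$.

The function $G$ is uniformly continuous, and only $y$ in a fixed compact set contribute to (4.3). Consequently, (4.3) equals

$$
\|\xi_t\|\int G(y)\,e^{-ty_A}\,\Gamma(dy)+o(1).
$$

The last integral tends to $\int G\,d\Gamma_{A\cup B}$, because a sum of non-negative vectors lies in a face exactly when every summand does.

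Choose $G\ge0$ with $\int G\,d\Lambda_{A\cup B}>0$. Because $\|\xi_t\|$ is bounded, it follows that $\int G\,d\Gamma_{A\cup B}>0$ and that $\|\xi_t\|$ has a finite positive limit $\ell$. For general $G$, we then obtain $\ell\,\Gamma_{A\cup B}=h(B)\Lambda_{A\cup B}$ on $\Omega$. This proves both assertions by induction. ∎

The key step compares two ways to empty a pair of communities. One can empty them successively or simultaneously, and the resulting constants must agree.

**Lemma 4.4.** *Let $r,s\notin B$ be distinct, and suppose that $B\cup\{r,s\}$ is admissible. Then*

$$
1\le\rho:=\frac{h(B)\,h(B\cup\{r,s\})}{h(B\cup\{r\})\,h(B\cup\{s\})}\le\lambda^2 .
$$

*Proof.* By (4.2), the limits

$$
a_r=\lim_{t\to\infty} t\!\int\! e^{-tc_r}d\nu_r^B=\frac{h(B)}{h(B\cup\{r\})},\qquad
b_r=\lim_{t\to\infty} t\!\int\! e^{-tc_r}d\nu_r^{B\cup\{s\}}=\frac{h(B\cup\{s\})}{h(B\cup\{r,s\})}
$$

exist. Define $a_s$ and $b_s$ by exchanging $r$ and $s$. We have

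$$
\frac{a_r}{b_r}=\frac{a_s}{b_s}=\rho\qquad\text{and}\qquad\frac{h(B)}{h(B\cup\{r,s\})}=\rho\, b_rb_s .
$$

Split $\nu_r^B$ into its parts on $\{c_s=0\}$ and $\{c_s>0\}$. On the second part, use $c_r+c_s\le(1+\lambda)c_r$. This gives

$$
\liminf_{t\to\infty}\ t\int e^{-t(c_r+c_s)}\,d\nu_r^B\ \ge\ b_r+\frac{a_r-b_r}{1+\lambda}=b_r\,\frac{\lambda+\rho}{1+\lambda}.
$$

Multiply by the corresponding inequality for $s$, and apply (4.2) with $A=\{r,s\}$. We obtain $\rho(1+\lambda)^2\ge(\lambda+\rho)^2$, which is equivalent to $(\rho-1)(\rho-\lambda^2)\le0$. ∎

*Proof of Theorem 4.1.* **Part (a).** Choose a subsequence along which $D_N/N\to\tau$, and apply Lemma 4.2. All sets are admissible, and $h(\varnothing)=h([k])=1$.

Let $\phi_j$ be the mean of $\log h(B)$ over the sets $B$ with $j$ elements. Averaging the logarithm of the upper bound in Lemma 4.4 gives

$$
\phi_j-2\phi_{j+1}+\phi_{j+2}\le2\log\lambda .
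$$

The sequence $\phi_j+j(k-j)\log\lambda$ is therefore concave. It vanishes at $j=0$ and $j=k$, so it is non-negative. In particular, $\phi_{k-1}\ge-(k-1)\log\lambda$. With $p_r=h([k]\setminus\{r\})$, the inequality of arithmetic and geometric means yields

$$
\frac1k\sum_rp_r\ge\lambda^{-(k-1)}. \tag{4.4}
$$

By Lemma 4.3, the restriction of $\nu_r$ to the $r$th axis is $p_r$ times Lebesgue measure. The image of the rest of $\nu_r$ under $c\mapsto|c|$ is thus $1-p_r$ times Lebesgue measure. Property 2 gives $|c|-c_r\le\delta|c|$, where $\delta=(k-1)\lambda/(1+(k-1)\lambda)$. Using (2.1) and $\nu_r\{|c|=1\}=0$, we obtain

$$
\tau=\sum_r\int_{|c|\le1}(k-1)(1-|c|)^{k-2}\,(|c|-c_r)\,\nu_r(dc)\le\frac\delta k\sum_r(1-p_r).
$$

Together with (4.4), this proves (4.1).

**Part (b).** Take any convergent subsequence as in Lemma 4.2. Because $k\ge3$, all two-element sets are admissible. Lemma 4.4 with $B=\varnothing$ and $\lambda=1$ gives $a_r=b_r$. That is,

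$$
t\int_{c_s>0}e^{-tc_r}\,d\nu_r\to0\quad\text{for all }s\ne r .
$$

By property 1, the $r$th axis contributes at most $1$ to $t\int e^{-tc_r}d\nu_r$. Hence $a_r\le1$, so $h(\{r\})\ge1$ for every $r$.

Fix $s$, and let $\Gamma$ be the convolution of the $\nu_r$ with $r\ne s$. By property 1, $\Gamma(\Omega)=\Lambda_{\{s\}}(\Omega)<\infty$. By Lemma 4.3, $\Gamma(\Omega\cap\mathcal F_{\{s\}})=h(\{s\})\Lambda_{\{s\}}(\Omega)$. Therefore, $\Gamma(\Omega\cap\{y_s>0\})=0$.

The measure $\Gamma$ has at least two factors, and the image of each factor under $c\mapsto|c|$ is Lebesgue measure. It follows that $\nu_r\{c_s>0,\ |c|<\kappa\}=0$ for each $r\ne s$. Consequently, (2.1) gives

$$
\frac{D_n}{n}\le(k-1)\sum_r\int_{|c|\le\kappa}(|c|-c_r)\,d\nu_r^N\longrightarrow0 .
$$

Every subsequence has a further subsequence with this property, so $D_n=o(n)$. ∎

Theorem 4.1 yields a lower bound on the inverse participation ratio (IPR), which is the measure of localization in [1]. The smallest possible IPR of the size vector is $1/|\mathcal C_n^k|$.

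**Corollary 4.5.** *If a 1-persistent rule has $\tau>0$, then every choice of stationary distributions satisfies*

$$
\limsup_{n\to\infty}\ |\mathcal C_n^k|\sum_z\pi_n(z)^2>1 .
$$

*Proof.* The Cauchy–Schwarz inequality gives $\|\pi_n-U_n\|_1^2\le|\mathcal C_n^k|\sum_z\pi_n(z)^2-1$. If the conclusion fails, then the rule is weakly flat by (3.1). This contradicts Theorem 4.1(a). ∎

For example, the corollary applies to every rule in which large communities lose at least 1% of their nodes on average and never lose more than half of them.

### 4.2. Sublinear Turnover

Theorem 4.1 leaves a large gap between the $O(\log n)$ movers of the LECS prior and the bound $o(n)$. The next theorem describes this range.

**Theorem 4.6.** *For each $\lambda\in(0,1)$, there is a constant $C=C(k,\lambda)$ such that every rule and every choice of stationary distributions satisfy*

$$
\alpha(1-\sigma_\lambda)\le\Big(1+\frac1\lambda\Big)\sigma_\lambda+C(\eta+\tau). \tag{4.5}
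$$

*In particular, a flat rule with $\tau=0$ and $\sigma<1$ has $\alpha\le2\sigma/(1-\sigma)$.*

The idea is that if larger communities shed more nodes, then probability accumulates at balanced configurations. Only exodus events can offset this accumulation.

*Proof.* We may assume that $\alpha>0$ and $\eta<\infty$. Fix $0<\gamma'<\gamma<\alpha\le1$. Constants $C$ depend only on $k$ and $\lambda$. By (3.2),

$$
\sum_{m\ge1}\mu(m)m^{-1-\gamma}=\infty\qquad\text{and}\qquad\limsup_{m\to\infty}\frac{M(m)}{m^2}\le C\tau. \tag{4.6}
$$

Indeed, convergence of the series would imply $M(n)=O(n^{1+\gamma})$ and hence $\alpha\le\gamma$.

**Step 1: A test function.** Let $\lambda'=(1+\lambda)/2$. Choose a smooth, symmetric function $\psi\ge0$ on $\mathbb R_+^k\setminus\{0\}$ that is homogeneous of degree $1-k$, is positive at $(1,\dots,1)$, and vanishes unless $\min_rz_r\ge\lambda'\max_rz_r$. For $R\ge1$, define

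$$
w(x)=x^{-\gamma}(1+x/R)^{-2},\qquad\Psi(z)=w(|z|)\,\psi(z),\qquad\Psi(0)=0 .
$$

The derivatives of $\Psi$ of order $j\le2$ are bounded by $Cw(|z|)|z|^{1-k-j}$. Below, $o(1)$ and $O(1)$ refer to the limit $R\to\infty$.

For $x\ge0$, let $H(x)=\sum_{y\in\mathbb Z_{\ge0}^{k-1}}\Psi(x,y)$. The corresponding integral, for $x>0$, is

$$
H_0(x)=\int\Psi(x,y)\,dy=\int w\big(x(1+|v|)\big)\,\psi(1,v)\,dv .
$$

Thus $w/C\le H_0\le Cw$, and $x^\gamma H_0(x)$ is non-increasing. For $x\ge1$, at most $Cx^{k-1}$ unit cubes meet the support of $\Psi(x,\cdot)$. The derivative bounds then give $|H-H_0|\le Cw/x$ and $|H'-H_0'|\le Cw/x^2$.

Hence there is an integer $m_0$, independent of $R$, such that $H(x)\ge w(x)/C$ and $-H'(x)\ge\gamma'H(x)/x$ for $x\ge m_0/k$. For $m\ge m_0$ and $m/k\le S\le m$, it follows that

$$
H(S)\ge H(m)\Big(\frac mS\Big)^{\gamma'}\ge H(m)\Big(1+\gamma'\,\frac{m-S}m\Big). \tag{4.7}
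$$

Set

$$
T=\sum_{m\ge m_0}\frac{\mu(m)H(m)}m .
$$

This sum is finite because $\mu(m)\le km$. By (4.6), $T\to\infty$ as $R\to\infty$. Therefore, every fixed bounded sequence $a_m\ge0$ satisfies

$$
\sum_{m\ge1}a_m\frac{\mu(m)w(m)}m\le\Big(C\limsup_m a_m+o(1)\Big)T. \tag{4.8}
$$

**Step 2: Stationarity.** Let $\varepsilon=(\lambda'-\lambda)\lambda'/k$, and let $\mathcal B$ be the set of nonzero $z\in\mathbb Z_{\ge0}^k$ with $\min_rz_r\ge\varepsilon|z|$. Let $\eta_n$ be the maximum of $|\pi_n/U_n-1|$ on $\mathcal B\cap\mathcal C_n^k$, with $\eta_n=0$ if this set is empty.

Stationarity gives $\sum_z\pi_n(z)(P\Psi-\Psi)(z)=0$. The terms with $z\notin\mathcal B$ are non-negative because $\Psi(z)=0$ there. Discarding them and dividing by the constant value of $U_n$ gives

$$
\sum_{z\in\mathcal B\cap\mathcal C_n^k}(P\Psi-\Psi)(z)\le\eta_n\sum_{z\in\mathcal C_n^k}|P\Psi-\Psi|(z).
$$

An update preserves $|z|$, so

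$$
|P\Psi-\Psi|(z)\le Cw(|z|)\,|z|^{-k}\sum_r\mu(z_r).
$$

We sum over $n$, using the monotonicity of $w$ and the bound $\sum_{y\in\mathbb Z_{\ge0}^{k-1}}(m+|y|)^{-k}\le C/m$. By (4.8), we obtain

$$
\sum_{z\in\mathcal B}(P\Psi-\Psi)(z)\le C\sum_{m\ge1}\Big(\sup_{n\ge m}\eta_n\Big)\frac{\mu(m)w(m)}m\le(C\eta+o(1))\,T. \tag{4.9}
$$

**Step 3: Removing simultaneous splits.** Let $P_r$ be the kernel in which only community $r$ splits. The displacements $d_r$ that the communities cause are independent. All points $z+\sum_rt_rd_r$ with $t_r\in[0,1]$ are non-negative and have coordinate sum $|z|$. Bounding mixed second differences gives

$$
\Big|P\Psi-\Psi-\sum_r(P_r\Psi-\Psi)\Big|(z)\le Cw(|z|)\,|z|^{-k-1}\sum_{r<s}\mu(z_r)\mu(z_s).
$$

In each term, let $m=\max\{z_r,z_s\}$. The sum of $|z|^{-k-1}$ over the other $k-2$ coordinates is at most $Cm^{-3}$. The sum of the right-hand side over all $z$ is therefore at most $C\sum_m\mu(m)M(m)w(m)m^{-3}$. Combining (4.6), (4.8), and (4.9) yields

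$$
\sum_r\sum_{z\in\mathcal B}(P_r\Psi-\Psi)(z)\le\big(C(\eta+\tau)+o(1)\big)\,T. \tag{4.10}
$$

**Step 4: The contribution of one community.** Fix $r$, $m$, and an outcome $c$ of $\mathbf c_r(m)$ that is not a $\lambda$-exodus. Let $y$ be a lattice point with $y_r=c_r$ and $\Psi(y)>0$. This outcome produces $y$ from the vector $z$ with $z_r=m$ and $z_s=y_s-c_s$ for $s\ne r$. We have $z_r\ge y_r$ and

$$
z_s\ge(\lambda'-\lambda)\,y_r\ge\varepsilon|y|,
$$

so $z\in\mathcal B$. Summing over $y$, $c$, and $m$ gives

$$
\sum_{z\in\mathcal B}P_r\Psi(z)\ge\sum_m\mathbb E\big[H(S_r(m));\,W_r(m)\le\lambda S_r(m)\big].
$$

We also have $\sum_{z\in\mathcal B}\Psi(z)=\sum_mH(m)<\infty$.

If there is no exodus, then $S_r(m)\ge m/k$, so (4.7) applies for $m\ge m_0$. If there is an exodus, then $1\le(1+1/\lambda)V_r(m)/m$. The left-hand side of (4.10) is thus at least

$$
\sum_{m\ge m_0}\frac{H(m)}m\Big[\gamma'\big(\mu(m)-\mu_\lambda(m)\big)-\Big(1+\frac1\lambda\Big)\mu_\lambda(m)\Big]-O(1).
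$$

The weights $H(m)/m$ are decreasing and are bounded uniformly in $R$. Summation by parts and the definition of $\sigma_\lambda$ give

$$
\sum_{m\ge m_0}\frac{\mu_\lambda(m)H(m)}m\le(\sigma_\lambda+o(1))\,T .
$$

Divide (4.10) by $T$ and let $R\to\infty$. This proves (4.5) with $\gamma'$ in place of $\alpha$, and we then let $\gamma'\uparrow\alpha$. The last assertion follows by letting $\lambda\uparrow1$. ∎

**Corollary 4.7.** *Every flat rule with $\sigma=0$ satisfies $D_n\le n^{o(1)}$.*

*Proof.* For each $\lambda<1$, Markov's inequality and (2.1) give

$$
\mathbb P\big(W_r(z_r)>S_r(z_r)+\varepsilon n\big)\le\frac{k-1}{\varepsilon n^2}\sum_{m\le n}\mu_\lambda(m).
$$

The upper limit of the right-hand side is at most $k^2\sigma_\lambda/\varepsilon$. Letting $\lambda\uparrow1$ shows that the rule is 1-persistent. Theorem 4.1(a) gives $\tau=0$, and Theorem 4.6 then gives $\alpha=0$. ∎

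## 5. Exactly Flat Priors that Attain the Limits

### 5.1. A Criterion for Exact Flatness

We encode a rule by the power series

$$
F_r(x_1,\dots,x_k)=\sum_{m\ge0}\mathbb E\prod_sx_s^{c_{rs}(m)} .
$$

Conversely, any power series with non-negative coefficients and $F_r(x,\dots,x)=1/(1-x)$ define a rule. The coefficient of $\prod_sx_s^{y_s}$ in $\prod_rF_r$ is $\sum_zP(z,y)$. Therefore, a rule is exactly flat if and only if

$$
\prod_{r=1}^kF_r=\prod_{s=1}^k\frac1{1-x_s}. \tag{5.1}
$$

This is a discrete form of the transform equation in [6].

### 5.2. A Rule with Linear Turnover

Fix $\theta>1$, and let $q_j=\theta^j(\theta-1)/(\theta^k-1)$ for $0\le j<k$. In the *stay-or-split rule*, community $r$ stays intact with probability $1/\theta$. Otherwise, each of its nodes independently takes the label $r+j\pmod k$ with probability $q_j$.

**Proposition 5.1.** *The stay-or-split rule is exactly flat and $\theta^{k-1}$-persistent. For every $n$, it satisfies $D_n=n(1-1/\theta)(1-q_0)$.*

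*Proof.* Let $u_s=1-x_s$ and $L_r=\sum_jq_ju_{r+j}$, with indices modulo $k$. The definition of $q_j$ gives $\theta L_{r+1}=L_r+(\theta-1)u_r$. Consequently,

$$
F_r=\frac1{\theta u_r}+\frac{\theta-1}{\theta L_r}=\frac1{u_r}\cdot\frac{L_{r+1}}{L_r}.
$$

The product over $r$ telescopes, so (5.1) holds. In a split, the fragment sizes have means $q_jz_r$ and variances at most $n$. Persistence follows from $q_j\le\theta^{k-1}q_0$ and Chebyshev's inequality. Finally, each node moves with probability $(1-1/\theta)(1-q_0)$. ∎

Take $\theta=\lambda^{1/(k-1)}$. For $k=2$, the turnover is $(\lambda-1)/(\lambda+1)$, which equals the bound (4.1). Equivalently, if each of two communities can lose at most a fraction $\delta<1$ of its nodes (in the asymptotic sense of Section 3.3), then the optimal turnover is $\max\{0,2\delta-1\}$.

For general $k$, the turnover of this rule is asymptotic to $(\lambda-1)/k$ as $\lambda\downarrow1$, so (4.1) has the correct order. The threshold $\lambda=1$ is therefore sharp for every $k$.

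### 5.3. Rules with Sublinear Turnover

Fix numbers $p_j\in[0,1]$. In the *cycle rule*, each community draws a uniformly random permutation of its nodes. Each cycle of length $j$ independently moves with probability $p_j$, and it goes to a uniformly random other community. Recoloring the cycles of a permutation is the idea behind the Bose–Einstein chain in [10]. The cycle rule has the product form of [6], so its exact flatness is an instance of their result. We use it to show that Corollary 4.7 is sharp.

**Proposition 5.2.** *For every sequence $d_n\ge1$ with $d_n=n^{o(1)}$, there is an exactly flat cycle rule with $\sigma_\lambda=0$ for all $\lambda\in(0,1)$ and with $D_n\ge d_n$ for all large $n$.*

*Proof.* The exponential formula for permutations gives

$$
F_r=\exp\sum_{j\ge1}\frac1j\Big[(1-p_j)x_r^j+\frac{p_j}{k-1}\sum_{s\ne r}x_s^j\Big],
$$

so (5.1) holds. The length of the cycle through a given node is uniform on $\{1,\dots,m\}$. Given this cycle, the permutation of the other nodes is uniform. Hence $\mathbb EV_r(m)=f(m):=\sum_{j\le m}p_j$. For $\delta\in(0,1)$, the same facts and Markov's inequality give

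$$
\begin{aligned}
\mathbb E[V_r(m);V_r(m)>\delta m]&=\sum_{j\le m}p_j\,\mathbb P\big(j+V_r(m-j)>\delta m\big)\\
&\le f(m)-f(\lfloor\delta m/2\rfloor)+\frac{2f(m)^2}{\delta m}.
\end{aligned} \tag{5.2}
$$

For $n\ge2$, let $\epsilon_n=\min\{1,\sup_{m\ge n}\log d_m/\log m\}$, so that $\epsilon_n\downarrow0$. Define

$$
f(0)=0,\qquad f(1)=1,\qquad f(n)=f(n-1)\Big(\frac n{n-1}\Big)^{\epsilon_n}.
$$

Then $f$ is non-decreasing and $f(n)/n$ is non-increasing. It follows that $p_n=f(n)-f(n-1)$ lies in $[0,1]$ and that $D_n\ge f(n)\ge n^{\epsilon_n}\ge d_n$ for large $n$.

Moreover, $f(m)=o(m)$ and $f(\lfloor\delta m/2\rfloor)/f(m)\to1$. The right-hand side of (5.2) is thus $o(f(m))$. Taking $\delta=\lambda/(1+\lambda)$ gives $\sigma_\lambda=0$. ∎

Cycle rules also show that Theorem 4.1(b) is sharp. For any integers $d_N=o(N)$, the choice $p_j=\mathbf 1\{j\le d_N\}$ is exactly flat and has $d_N\le D_n\le kd_N$ for large $N$ and all $n\ge N$.

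Finally, the constant $2$ in Theorem 4.6 is optimal. We prove the following proposition in Appendix B.

**Proposition 5.3.** *For every $k\ge2$, $\alpha\in(0,1)$, and $\varepsilon>0$, there is an exactly flat rule with $D_n=\Theta(n^\alpha)$ and $\sigma\le\alpha/2+\varepsilon$.*

### 5.4. Summary

The following table collects our results for flat count-splitting priors with fixed $k$.

| Requirement on the labels | Upper bound | Attained by exactly flat rules |
|---|---|---|
| Exodus share $0$, as in the LECS prior | $D_n\le n^{o(1)}$ | every subpolynomial rate |
| Exodus share at most $\sigma\in(0,1/2)$, and $\tau=0$ | $\alpha\le2\sigma/(1-\sigma)$ | every $\alpha<2\sigma$ |
| 1-persistent | $D_n=o(n)$ | every $\alpha<1$ |
| $\lambda$-persistent, $k=2$ | $\tau\le(\lambda-1)/(\lambda+1)$ | equality |
| $\lambda$-persistent, any $k$ | $\tau\le(k-1)(\lambda-1)$ | $\tau\sim(\lambda-1)/k$ as $\lambda\downarrow1$ |

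## 6. Conclusions and Discussion

The LECS prior moves very few nodes, and we have shown that this is largely unavoidable. Among flat count-splitting priors with zero exodus share, one can raise the number of movers to any subpolynomial rate, and one can make the sizes exactly uniform for all $n$ and $k$. One cannot reach any positive power of $n$. To move a positive fraction of the nodes, a flat count-splitting prior must sometimes leave a label with a fragment that is not the largest.

The independence of the splits is essential. For example, one can preserve all community sizes by shuffling the labels of a random 1% of the nodes. Modelers who want uniform sizes, gradual turnover of a fixed fraction of nodes, and persistent labels should therefore consider updates that couple the communities, as in [9]. Our theorems concern the prior itself, and they do not bound the error of a community-detection method.

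Several questions remain. We have not determined the optimal turnover for $k\ge3$ and fixed $\lambda>1$, and our bounds on the turnover exponent differ by $O(\sigma^2)$. Corollary 4.5 gives no explicit gap in the IPR. For $k\ge3$, our proofs use the joint distribution of the community sizes, and it would be interesting to know what is possible when one prescribes only the distribution of each individual size.

## Appendix A. Proof of Lemma 4.2

The image of $\nu_r^N$ under $c\mapsto|c|$ is $N^{-1}\sum_{m\ge0}\delta_{m/N}$, and the sets $\{c\in\mathbb R_+^k:|c|\le u\}$ are compact. This gives vague subsequential limits and property 1.

For property 2, take $u\in J$ and $0<\varepsilon<u$, and let $n=\lfloor uN\rfloor$. By (2.1), for large $N$, the probability under $U_n$ that $z_r=m$ is at least a positive constant times $1/N$, uniformly in $m\le(u-\varepsilon)N$. Persistence implies that the $\nu_r^N$-mass of the relatively open set

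$$
\Big\{c:|c|<u-\varepsilon,\ \max_{s\ne r}c_s>\lambda c_r+\varepsilon\Big\}
$$

tends to $0$. This set is therefore $\nu_r$-null. Let $\varepsilon\downarrow0$ and $u\uparrow\sup J$. In case (b), the set $\{|c|=\kappa\}$ is null by property 1, and $\nu_r$ is concentrated on the $r$th axis in the region $\{|c|>\kappa\}$.

For property 3, let $G$ be continuous with compact support in $\Omega$. The function $(c^1,\dots,c^k)\mapsto G(c^1+\dots+c^k)$ has compact support in $(\mathbb R_+^k)^k$. Therefore, $\int G\,d(\nu_1*\cdots*\nu_k)$ is the limit of

$$
\int G\,d(\nu_1^N*\cdots*\nu_k^N)=N^{-k}\sum_n|\mathcal C_n^k|\ \mathbb E_{z\sim U_n}G(z'/N).
$$

If we replace $z'$ by $z$, the right-hand side becomes a Riemann sum for $\int G(y)\,dy$.

Weak flatness gives $\mathbb EG(z'/N)-\mathbb EG(z/N)\to0$ whenever $n/N\to u\in J\setminus\{0\}$. This convergence is thus uniform for $n/N$ in compact subsets of $J\setminus\{0\}$. The terms with $n\le\varepsilon N$ contribute $O(\varepsilon^k)+o(1)$ to either sum. Hence the two sums have the same limit. ∎

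## Appendix B. Proof of Proposition 5.3

It suffices to treat $k=2$. For larger $k$, we let communities 1 and 2 exchange nodes and keep the others intact. This preserves (5.1), $\mu$, and $\mu_\lambda$, and (3.2) gives the order of $D_n$.

**Step 1: The rule.** Fix $a\in(1/2,1)$. Let $b=1-a$, $g=b/a$, $\beta=1-\alpha$, and $\varphi(t)=1+t^\beta$. With $u=1-x$ and $v=1-y$, set

$$
L=bu+av,\qquad L'=au+bv=gL+(1-g)u,\qquad F(x,y)=\frac{\varphi(L')}{u\,\varphi(L)}.
$$

We take $F_1=F(x_1,x_2)$ and $F_2=F(x_2,x_1)$. Then $F(x,x)=1/(1-x)$, and (5.1) holds.

To see that the coefficients are non-negative, write

$$
F=\frac1u\left[g^\beta+\frac{1-g^\beta}{\varphi(L)}\right]+\frac1{\varphi(L)}\int_0^{1-g}\varphi'(gL+tu)\,dt .
$$

The bracket equals $\varphi(gL)/\varphi(L)$. This is the self-decomposability identity that is familiar from exponential autoregressions [11]. The functions $1/t$, $1/\varphi(t)$, and $\varphi'(t)$ are completely monotone on $(0,\infty)$. A completely monotone function of a nonzero, non-negative linear combination of $1-x$ and $1-y$ has non-negative Taylor coefficients at $(0,0)$. Thus $F$ defines an exactly flat rule.

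**Step 2: The movers.** Consider the measures

$$
\omega_N=N^{-1-\alpha}\sum_{m\ge0}\mathbb E\big[V_1(m)\,\delta_{(S_1(m),V_1(m))/N}\big]
$$

on $\mathbb R_+^2$. For $s,t>0$, the Laplace transform of $\omega_N$ is $N^{-1-\alpha}\,y\,\partial_yF$ evaluated at $(x,y)=(e^{-s/N},e^{-t/N})$. We have

$$
\partial_yF=\frac1u\left[\frac{a\,\varphi(L')\varphi'(L)}{\varphi(L)^2}-\frac{b\,\varphi'(L')}{\varphi(L)}\right],
$$

so these transforms converge to

$$
\frac\beta s\Big[a(bs+at)^{-\alpha}-b(as+bt)^{-\alpha}\Big].
$$

For $p\in(0,1)$, let $\chi_p$ be the image of the measure $\xi^{\alpha-1}\,d\xi\,d\zeta/\Gamma(\alpha)$ on $\mathbb R_+^2$ under the map $(\xi,\zeta)\mapsto(S,V)=((1-p)\xi+\zeta,\ p\xi)$. Here $\Gamma$ is the gamma function. The Laplace transform of $\chi_p$ is $s^{-1}((1-p)s+pt)^{-\alpha}$. By the continuity theorem for Laplace transforms, $\omega_N$ converges vaguely to the absolutely continuous measure $\beta(a\chi_a-b\chi_b)$.

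Direct integration shows that $\chi_p$ assigns mass $1/\Gamma(\alpha+2)$ to $\{S+V\le1\}$. The fraction of this mass that lies in $\{V>\delta(S+V)\}$ is $\max\{0,1-(\delta/p)^\alpha\}$. Therefore,

$$
M(n)\sim\frac{2\beta(a-b)}{\Gamma(\alpha+2)}\,n^{1+\alpha},
$$

and $D_n=\Theta(n^\alpha)$ by (3.2).

For $k=2$, a $\lambda$-exodus is the event $\{V>\delta(S+V)\}$ with $\delta=\lambda/(1+\lambda)$. When $\lambda$ is close to $1$, we have $b<\delta<a$, so $\sigma_\lambda=a\big(1-(\delta/a)^\alpha\big)/(a-b)$. Hence

$$
\sigma=\frac{a\big(1-(2a)^{-\alpha}\big)}{2a-1},
$$

which tends to $\alpha/2$ as $a\downarrow1/2$. ∎
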